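# ON THE EXACT COST OF AFFINE EQUIVARIANCE: A HUNT–STEIN THEOREM BY TRANSFORMATION AND RE-TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Hunt–Stein theorem fails for the affine group of $\mathbb R^d$ when $d\ge2$. It is shown that $d$ additional observations restore it. For i.i.d. data with a density, a compact action space and a lower semicontinuous invariant loss, any procedure based on $n$ observations is matched in maximum risk by a randomized affine equivariant procedure based on $n+d$. The number $d$ cannot be lowered for any $n$, and for $n\ge d+2$ it cannot be lowered even for maximin tests. In every affine invariant model with densities, and for each $n$, some loss requires at least $d-1$ additional observations. In the normal model some loss requires $d$. For dominated models under any second countable locally compact group, the exact worst case number is given by an amenability condition and does not depend on $n$.

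*Key words and phrases.* Affine equivariance, amenability, data-driven co-ordinate system, maximin test, minimax risk.

## 1. INTRODUCTION

The main decision theoretic argument for equivariance is the Hunt–Stein theorem. Under mild conditions, a problem invariant under an amenable group has an equivariant minimax procedure (see Kiefer [11], Le Cam [12], Lehmann and Romano [13], and Bondar and Milnes [3] for a review). The affine group, which is the natural group of multivariate analysis, is not amenable when $d\ge2$, and Stein showed that the conclusion can then be false. For instance, no affine equivariant estimate of a normal dispersion matrix is minimax under the loss of James and Stein [10]. Eaton and George [7] describe this history. Recent extensions of the theorem (Orbanz [14], Pérez-Ortiz, Lardy, de Heide and Grünwald [15]) continue to rely on amenability.

It is therefore natural to ask how much can be lost by insisting on affine equivariance. Chen and Cherapanamjeri [6] found that affine equivariant estimates of a mean can have worse rates than the best estimates for Euclidean loss. That loss is not invariant, however, and their lower bounds apply to all estimates once Mahalanobis loss is used. The cost of equivariance within an invariant problem is a separate question.

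A clue comes from the multivariate median of Chakraborty and Chaudhuri [4]. They spend $d+1$ observations on the co-ordinate system of Chaudhuri and Sengupta [5], take co-ordinatewise medians of the others, and transform back. Their simulations compare the result with a non-equivariant median that is given $d+1$ fewer observations. This suggests measuring the cost of equivariance in observations. A related device appears in private estimation, where Bie, Kamath and Singhal [1] standardize normal data using $d+1$ public observations.

We determine the worst case cost exactly, for i.i.d. data with densities and under the compactness conditions usual in the Hunt–Stein theorem. It is $d$ observations, at every sample size. The upper bound combines the idea of [4] with the fixed point proof of the Hunt–Stein theorem in [12]. Most of the work lies in the lower bounds, which must exclude every way of reusing a large sample to build its own co-ordinate system. The problems that attain these bounds are specially constructed and depend on the sample size. A particular problem may cost less.

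Section 2 contains the upper bound. Section 3 proves its sharpness for tests, for prescribed models and for general groups. All proofs are in the Appendix.

## 2. EQUIVARIANT PROCEDURES: THE UPPER BOUND

Let a second countable locally compact group $G$ act continuously on a second countable locally compact Hausdorff space $\mathcal X$. Assume that the action preserves the null sets of a nonzero $\sigma$-finite Borel measure $\mu$. In the *affine case*, $\mathcal X=\mathbb R^d$ with $d\ge2$, $\mu$ is Lebesgue measure, and $G$ consists of all invertible affine maps. We write $gP$ for the image of a measure $P$ under $g$.

An *invariant problem* consists of laws $P_\theta\ll\mu$ $(\theta\in\Theta)$, an action space $\mathcal A$ and a loss $L:\Theta\times\mathcal A\to[0,\infty]$, measurable in the action. The group acts on $\Theta$ and, measurably, on $\mathcal A$, and
$$P_{g\theta}=gP_\theta,\qquad L(g\theta,ga)=L(\theta,a).$$
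A *compact $G$-space* is a nonempty compact metrizable space on which $G$ acts continuously. The problem is *regular* if $\mathcal A$ is a compact $G$-space and each $L(\theta,\cdot)$ is lower semicontinuous.

A procedure based on $n\ge1$ i.i.d. observations is a Markov kernel $\delta$ from $\mathcal X^n$ to $\mathcal A$. Its output has law $\delta P_\theta^n$, and its risk is denoted by $R(\theta,\delta)$. A kernel is *equivariant* if $\delta(gx)=g\delta(x)$ for all $g$ and all $x$ in an invariant conull Borel set. Put
$$R_n=\inf_\delta\sup_\theta R(\theta,\delta),\qquad R_n^{\rm eq}=\inf_{\delta\ \text{equivariant}}\ \sup_\theta R(\theta,\delta),$$
with $\inf\emptyset=\infty$. Both sequences are nonincreasing in $n$.

For affinely independent $y=(y_0,\dots,y_d)$ in $\mathbb R^d$, let $g_y$ be the affine map taking $0,e_1,\dots,e_d$ to $y_0,\dots,y_d$.

**Proposition 2.1.** *In any invariant problem in the affine case, let $\delta$ be based on $n$ observations. Then $\delta^*(x,y)=g_y\delta(g_y^{-1}x)$ is an equivariant procedure based on $n+d+1$ observations, and*
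$$R(\theta,\delta^*)\le\sup_{g\in G}R(g\theta,\delta)\quad\text{for every }\theta.\tag{2.1}$$

When $\delta$ is the co-ordinatewise median, $\delta^*$ is the median of [4], and the proof uses the same conditioning as that paper.

The extra observations do not have to remove the whole group. It is enough that they reduce it to an amenable subgroup. Let $\kappa$ be the least $k\ge0$ such that

> for every compact $G$-space $K$ there is an equivariant kernel from $\mathcal X^k$ to $K$,

and let $\kappa=\infty$ if there is no such $k$. For $k=0$ this condition is amenability of $G$. For $k\ge1$ it is a weak form of Zimmer's [16] amenability of the action on $\mathcal X^k$.

**Theorem 2.2.** *Suppose that $\kappa<\infty$. In a regular problem, for every procedure $\delta$ based on $n$ observations there is an equivariant $\delta^*$ based on $n+\kappa$ observations that satisfies (2.1). In the affine case $\kappa=d$, so every regular problem satisfies*
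$$R_{n+d}^{\rm eq}\le R_n\le R_n^{\rm eq}.$$

Since (2.1) holds on all orbits at once, it preserves side conditions such as the level of a test. In the following Corollary the model is any affine invariant family of laws with densities.

**Corollary 2.3.** (a) *For affine invariant hypotheses, the infimal power of any level $\alpha$ test based on $n$ observations is matched by an affine invariant level $\alpha$ test based on $n+d$.*

(b) *Let an affine equivariant location parameter be estimated, and let distance be the Mahalanobis distance of an equivariant positive definite scatter parameter. Suppose the loss is a nondecreasing lower semicontinuous function $h:[0,\infty)\to[0,\infty)$ of this distance. Then (2.1) holds for an affine equivariant estimate based on $n+d$ observations. If $h$ is convex, the estimate can be taken nonrandomized and symmetric in the observations.*

## 3. SHARPNESS OF THE BOUND

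**3.1. Maximin tests.** One might expect that a large sample could supply its own co-ordinate system, so that fewer extra observations would do. This is false even in the original setting of Hunt and Stein.

**Theorem 3.1.** *Let $d\ge2$, $n\ge d+2$, $0<\alpha<1$ and $C>1$. There are affine invariant families $\mathcal H_0,\mathcal H_1$ of laws with densities on $\mathbb R^d$, and a number $\Delta>0$, with the following properties.*

(a) *Some level $\alpha$ test of $\mathcal H_0$ based on $n$ observations has power at least $\alpha+\Delta$ throughout $\mathcal H_1$.*

(b) *Every affine invariant level $\alpha$ test based on $n+d-1$ observations has infimal power at most $\alpha+\Delta/C$ over $\mathcal H_1$.*

The proof starts from the fact that $d-1$ points are fixed by a copy of $SL_2(\mathbb R)$. This allows us to construct a signal that is visible in every fixed co-ordinate system but nearly cancels on passing to affine invariants.

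**3.2. Behavior in a prescribed model.** Now fix a nonempty affine invariant family $\mathcal P$ of laws with densities on $\mathbb R^d$, $d\ge2$, and take the law itself as the parameter. Its *cost at $n$* is the least $k$ such that $R^{\rm eq}_{n+k}\le R_n$ in every regular problem with model $\mathcal P$.

**Theorem 3.2.** *For every such $\mathcal P$ and every $n\ge1$, the cost is $d-1$ or $d$. More precisely:*

(a) *There is a regular problem with model $\mathcal P$ in which $R_n\le1$ and $R^{\rm eq}_{n+d-2}=\infty$.*

(b) *If $\mathcal P$ contains a normal law, there is a regular problem with model $\mathcal P$ and bounded loss in which $R_n<R^{\rm eq}_{n+d-1}$. The cost is then $d$.*

Part (a) needs no smoothness, symmetry or moment condition. Part (b) covers the normal model and the full elliptically symmetric model. We do not know whether any model has cost $d-1$.

A gap as in (a) occurs in a familiar location problem.

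**Proposition 3.3.** *Consider the $d$-variate $t$ distribution with two degrees of freedom, unknown centre $\theta$ and unknown scale matrix $\Sigma$, under the loss $(a-\theta)^T\Sigma^{-1}(a-\theta)$. Among three observations, the one with the middle first co-ordinate has constant risk $3d-2$. Every affine equivariant estimate based on at most $d+1$ observations has infinite risk.*

**3.3. Other groups.** The number $\kappa$ is exact in the general setting of Section 2.

**Theorem 3.4.** *Fix $n\ge1$ and $k\ge0$. The inequality $R^{\rm eq}_{n+k}\le R_n$ holds in all regular problems on $(G,\mathcal X,\mu)$ if and only if $k\ge\kappa$.*

The case $k=0$ is the classical link between the Hunt–Stein theorem and amenability. Table 1 gives some values, with $\mu$ in the Lebesgue class.

TABLE 1. Exact cost of equivariance ($d\ge2$)

| Group | Sample space | Extra observations |
|---|---|---|
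| Affine | $\mathbb R^d$ | $d$ |
| Linear | $\mathbb R^d$ | $d-1$ |
| Projective | $\mathbb{RP}^d$ | $d$ |
| Möbius | $S^d$ | $1$ |
| Any amenable group | any | $0$ |

## 4. APPENDIX: THE PROOFS

*Proof of Proposition 2.1.* Equivariance follows from $g_{gy}=gg_y$. Given the extra observations $Y$, the sample $g_Y^{-1}X$ has law $P^n_{g_Y^{-1}\theta}$. Also $L(\theta,g_Ya)=L(g_Y^{-1}\theta,a)$. The conditional risk is therefore $R(g_Y^{-1}\theta,\delta)$. $\square$

We will use the following result (Zimmer [16, Proposition B.5]).

**Fact 4.1.** *Let $T$ be a Borel map between standard Borel $G$-spaces, the first of which carries a quasi-invariant measure. Suppose that for each $g$ we have $T(gx)=gT(x)$ almost everywhere. Then $T$ agrees almost everywhere with an equivariant Borel map defined on an invariant conull Borel set.*

We may assume that $\mu$ is a probability measure. For a compact $G$-space $\mathcal A$, let $\mathcal D_n$ be the set of kernels from $\mathcal X^n$ to $\mathcal A$, modulo null sets. Give it the usual weak topology, generated by the maps $\delta\mapsto\int\phi\,d(\delta Q)$ with $\phi\in C(\mathcal A)$ and $Q\ll\mu^n$ finite. It is compact, convex and metrizable, and the risks of a regular problem are lower semicontinuous on it.

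The formula $(g\cdot\delta)(x)=g\delta(g^{-1}x)$ makes $\mathcal D_n$ a compact $G$-space, because $g\mapsto gQ$ and $g\mapsto\phi\circ g$ are norm continuous. By Fact 4.1, its fixed points are the classes of equivariant kernels. Martingale limits along a generating sequence of finite partitions give representatives for which $(\delta,x)\mapsto\delta(x)$ is jointly Borel.

Let $F$ be the compact space of flags $\xi=(V_1\subset\dots\subset V_{d-1})$ of linear subspaces of $\mathbb R^d$, with $\dim V_i=i$. Affine maps act on $F$ through their linear parts. Let $H$ be $SL_2(\mathbb R)$ acting on the last two co-ordinates, and let $W={\rm span}(e_1,\dots,e_{d-2})$.

The first $V_i$ not contained in $W$ projects to a line in $\mathbb R^d/W$. This defines an $H$-equivariant Borel map from $F$ to the projective line, which has no $SL_2(\mathbb R)$-invariant probability measure. Hence
$$F\text{ has no }H\text{-invariant probability measure.}\tag{4.1}$$

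*Proof of Theorem 2.2.* Let $K$ be the set of $\delta'\in\mathcal D_n$ such that $R(\theta,\delta')\le\sup_gR(g\theta,\delta)$ for all $\theta$. This set contains $\delta$ and is closed. It is invariant because $R(\theta,g\cdot\delta')=R(g^{-1}\theta,\delta')$. Take an equivariant kernel $\tau$ from $\mathcal X^\kappa$ to $K$, and set
$$\delta^*(x,y)=\int_K\delta'(x)\,\tau(y,d\delta').$$
Independence of the two parts of the sample gives (2.1). For each $g$ we have $\delta^*(gx,gy)=g\delta^*(x,y)$ almost everywhere, so Fact 4.1 supplies an equivariant version.

In the affine case, the orbit of $y^*=(0,e_1,\dots,e_{d-1})$ is open and conull in $(\mathbb R^d)^d$. Its stabilizer consists of triangular matrices and is therefore amenable. On any compact $G$-space this stabilizer fixes a probability measure $\nu$, and $gy^*\mapsto g\nu$ is an equivariant kernel. Thus $\kappa\le d$.

The orbit of $y^0=(0,e_1,\dots,e_{d-2})$ is open and conull in $(\mathbb R^d)^{d-1}$, and $H$ fixes $y^0$. The value at $y^0$ of an equivariant kernel to $F$ would contradict (4.1). Thus $\kappa=d$. $\square$

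The same argument gives Table 1. The stabilizer of $d-1$ generic vectors, or of $d$ generic projective points, is triangular. With one point fewer it contains a copy of $SL_2(\mathbb R)$ as above. The Möbius group is not amenable, but the stabilizer of a point is.

*Proof of Corollary 2.3.* For (a), apply (2.1) with two actions and zero-one loss.

For (b), adjoin a fixed point at infinity to $\mathbb R^d$ and give it loss $\sup h$. The problem is then regular. In $\delta^*$, replace the action $\infty$ by the first observation. This preserves equivariance and does not increase the loss.

If $h$ is convex and nonconstant, replace $\delta^*(x)$ by its mean. Where no mean exists the conditional loss is infinite, and we use the first observation. Finally average over all orderings of the sample. Jensen's inequality preserves (2.1). The case of constant $h$ is trivial. $\square$

*Proof of Theorem 3.1.* Put $k=d-1$ and $N=n+k$, and fix $0<\varepsilon<1/2$. Write $[z]$ for the unit mass at $z$ and $\|\cdot\|$ for the total variation norm.

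*Step 1: a signal that cancels under invariance.* By (4.1), $F$ has no nonzero $H$-invariant finite signed measure. By the Hahn–Banach theorem there are $a_1,\dots,a_q\in C(F)$ bounded by one, $h_i\in H$ and $c_i\in\mathbb R$ with
$$\sup_\xi\Big|1-\sum_{i=1}^qc_i\{a_i(\xi)-a_i(h_i^{-1}\xi)\}\Big|<\varepsilon.$$
Let $w$ be a random element of $G$ with a compactly supported Haar density. On $G\times\{0,\dots,q\}$ define
$$\lambda=\sum_{i=1}^qc_i\{{\rm Law}(w,i)-{\rm Law}(h_iw,i)\}.$$
For a signed measure $\sigma'$ on this space, put $\Phi(\sigma')(\xi)=\int a_i(g^{-1}\xi)\,d\sigma'(g,i)$. Take $w$ so near the identity that $|1-\Phi(\lambda)|<\varepsilon$, and define
$$a_0=\{1-\Phi(\lambda)\}/\varepsilon,\qquad \sigma=\lambda+\varepsilon[({\rm id},0)].$$
Then $|a_0|\le1$, and $\Phi(g\sigma)\equiv1$ for every left translate $g\sigma$.

For a signed measure on $G\times\{0,\dots,q\}\times(\mathbb R^d)^k$, let $\|\cdot\|_G$ denote the total variation norm of its image under $(g,i,y)\mapsto(i,g^{-1}y)$. As $H$ fixes $y^0$, we have $\|\lambda\otimes[y^0]\|_G=0$. Therefore
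$$\|\lambda\otimes[gy^0]\|_G\le\|g^{-1}\lambda-\lambda\|,$$
which tends to zero as $g\to{\rm id}$. The orbit map is open, so $y^0$ has an open neighbourhood $O$ such that
$$\|g\sigma\otimes[y]\|_G\le2\varepsilon\qquad(g\in G,\ y\in gO).$$

*Step 2: matching the signal to an i.i.d. background.* Divide the unit cube into $M$ congruent cubes with uniform laws $\mu_1,\dots,\mu_M$. For $J=(j_1,\dots,j_k)$, put $\mu_J=\mu_{j_1}\otimes\dots\otimes\mu_{j_k}$.

If the support of some reordering of $\mu_J$ lies in a set $gO$, put $\sigma_J=g\sigma$. Otherwise put $\sigma_J=\sigma$. Make the same choice for all reorderings of $J$. The open sets $gO$ cover almost every $k$-tuple, so the proportion of $J$ of the second kind tends to zero as $M\to\infty$.

Let $t$ be uniform on a small neighbourhood of the centre of the probability simplex in $\mathbb R^M$, chosen so that $t^J=t_{j_1}\cdots t_{j_k}\le2M^{-k}$. For large $M$,
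$$\sum_JE(t^J)\,\|\sigma_J\otimes\mu_J\|_G\le3\varepsilon.$$

The distinct monomials of degree $k$ are linearly independent in $L^2(t)$. Hence there is a homogeneous polynomial $\sigma(t)$ of degree $k$, with coefficients in the span of the $\sigma_J$, such that
$$E\{t^J\sigma(t)\}=E(t^J)\sigma_J\quad\text{for all }J.$$
For each $\xi$, the polynomials $\Phi(\sigma(t))(\xi)$ and $(\sum t_j)^k$ have the same inner products with all the $t^J$. So $\Phi(\sigma(t))\equiv1$. With $P_t=\sum t_j\mu_j$ we also have
$$\|E\{\sigma(t)\otimes P_t^k\}\|_G\le3\varepsilon.\tag{4.2}$$

Convolve every $\sigma(t)$ on the right with one probability density supported near the identity, and keep the same notation. This preserves (4.2). If the support is small enough, then $\Phi(\sigma(t))\ge3/4$ for all $t$ and $\xi$. We can now write
$$d\sigma(t)=B\,u(t;g,i)\,d\Lambda(g,i),$$
where $B\ge1$ is a constant, $|u|\le1$, and $\Lambda$ is a fixed probability measure that is absolutely continuous in $g$.

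Draw $(g_l,i_l)$, $1\le l\le m$, independently from $\Lambda$ and independently of $t$. Put $u_l=u(t;g_l,i_l)$. By the law of large numbers in $C(F)$, we may fix $m$ so that the event
$$\Omega=\Big\{\frac Bm\sum_{l=1}^mu_l\,a_{i_l}(g_l^{-1}\xi)\ge\frac12\ \text{ for all }\xi\Big\}$$
has probability at least $1-\varepsilon/B$.

*Step 3: the hypotheses.* Choose distinct points $p(i,j,s)\in\mathbb R^d$, for $0\le i\le q$, $1\le j\le n$ and $s=\pm1$, with the following generic properties.

(i) Any $d+1$ of them are affinely independent.

(ii) In the affine dependence among any $d+2$ of them, no nonempty proper subset of the coefficients has sum zero.

(iii) Different ordered $(d+2)$-tuples of distinct points are affinely inequivalent.

Let $\beta(i,j,s)$ be uniform on the closed ball of radius $r$ about $p(i,j,s)$.

We hide the signal by the standard device of sharing a sign through a parity. Independently for each $l$, and independently of the preceding variables, draw signs $v_{l1},\dots,v_{ln}$ uniformly subject to a given product. The product is $+1$ under one prior and $-1$ under the other. Put $z_{lj}=v_{lj}$ for $j<n$ and $z_{ln}=u_lv_{ln}$.

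Let $\theta$ collect all these random variables. For $0<\eta<1$ and $b=\eta/(nm)$, define
$$P_\theta=(1-\eta)P_t+b\sum_{l,j,s}\frac{1+sz_{lj}}2\,g_l\beta(i_l,j,s),\qquad D=\frac{b^nm}B.$$

Call each tuple $(p(i,j,s_j))_{j\le n}$ a *pattern*. Suppose that $x\in(\mathbb R^d)^n$ is an invertible affine image of a tuple whose points lie within $r$ of those of a pattern. For small $r$ the pattern is unique, by (iii). In that case set
$$\phi(x,\xi)=s_1\cdots s_n\,a_i(\gamma^{-1}\xi),$$
where $\gamma\in G$ takes $p(i,j,s_j)$ to $x_j$ for $j\le d+1$. Otherwise set $\phi=0$. Then $|\phi|\le1$ and $\phi(gx,g\xi)=\phi(x,\xi)$.

We claim that for almost every $\theta$, uniformly in $\xi$,
$$\lim_{r\to0}\int\phi(x,\xi)\,dP_\theta^n(x)=\pm b^n\sum_lu_l\,a_{i_l}(g_l^{-1}\xi),\tag{4.3}$$
the sign being that of the prior.

To see this, fix the mixture component of each observation. Represent an observation from a ball as $g_l(p+rU)$, with $U$ uniform on the unit ball, and call $g_lp$ its centre. An observation from $P_t$ is its own centre. If $\phi(x,\cdot)\ne0$ for arbitrarily small $r$, the centres satisfy every affine dependence of some pattern. Consider these dependences on sets of $d+2$ positions.

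If an observation from $P_t$ is involved, the dependence has probability zero. Suppose instead that two different indices $l$ are involved. Those positions belonging to one index contribute the matrix of $g_l$ applied to a linear combination of lifted points $(p,1)$. This combination is nonzero by (i) and (ii). The $g_l$ are independent and have densities, so the dependence again has probability zero.

If only one $l$ is involved, (i) and (ii) show that any $d+2$ centres are either all equal or all distinct. By (iii), either all $n$ observations come from one ball or their centres are the image under $g_l$ of the pattern. In the first case the affine shape of $x$ does not depend on $r$, and almost surely it is not that of a pattern. In the second case $\gamma\to g_l$. Since
$$\sum_{s_1,\dots,s_n}\ \prod_j\frac{s_j(1+s_jz_{lj})}2=\prod_jz_{lj}=\pm u_l,$$
bounded convergence proves (4.3).

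Let $\mathcal H_1$ consist of all affine images of those $P_\theta$ with $\int\phi(x,\xi)\,dP_\theta^n\ge D/3$ for every $\xi$. Define $\mathcal H_0$ in the same way, with the integral at most $-D/3$.

Given $\eta$, (4.3) lets us choose $r$ so that, under each prior, the probability that $\Omega$ occurs but $P_\theta$ lies outside the corresponding hypothesis is at most $\varepsilon D$. For any fixed flag $\xi_0$, the test $\alpha+\min(\alpha,1-\alpha)\phi(x,\xi_0)$ satisfies (a) with
$$\Delta=\min(\alpha,1-\alpha)D/3.$$

*Step 4: invariant tests.* Put $\chi_{ij}=\{\beta(i,j,1)-\beta(i,j,-1)\}/2$. Then $P_\theta=\bar P+Z$, where
$$Z=b\sum_{l,j}z_{lj}\,g_l\chi_{i_lj},\qquad\|Z\|\le\eta.$$
The probability measure $\bar P$ does not depend on the signs, and $\|\bar P-P_t\|\le2\eta$. Let $Q_\pm=E_\pm(P_\theta^N;\Omega)$, and expand $(\bar P+Z)^N$.

For a given $l$, a monomial in $v_{l1},\dots,v_{ln}$ has expectation $1$ if all its exponents are even, $\pm1$ if all are odd, and $0$ otherwise. Terms with fewer than $n$ factors $Z$ therefore cancel in $Q_+-Q_-$. Terms with exactly $n$ such factors survive only if they use a single $l$ and every $j$.

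Up to an error of norm at most $C_N\eta^{n+1}$, with $C_N$ depending only on $N$, the measure $Q_+-Q_-$ is thus a sum of $N!/k!$ co-ordinate permutations of
$$2b^n\sum_lE\Big(u_l\bigotimes_{j=1}^ng_l\chi_{i_lj}\otimes P_t^k;\ \Omega\Big).$$

Let $\psi$ be an invariant test based on $N$ observations. Setting it equal to zero on an invariant null set, we may assume it is invariant everywhere. Its integral against $\bigotimes_jg\chi_{ij}\otimes[y]$, in any ordering of the co-ordinates, is a function of $(i,g^{-1}y)$ bounded by one. By (4.2) and the choice of $m$,
$$\|E(u_l[(g_l,i_l)]\otimes P_t^k;\Omega)\|_G\le4\varepsilon/B.$$
Consequently
$$\Big|\int\psi\,d(Q_+-Q_-)\Big|\le8N!\,\varepsilon D+C_N\eta^{n+1}.$$

This bound does not involve $r$, and $D$ is a constant multiple of $\eta^n$. Choose $\eta$ so that the last term is at most $\varepsilon D$, and then choose $r$ as in Step 3.

Suppose $\psi$ has level $\alpha$ and power at least $\alpha+\Delta'$ on $\mathcal H_1$, with $\Delta'\ge0$. Then $\int\psi\,d(Q_+-Q_-)\ge\Delta'/2-2\varepsilon D$. Hence $\Delta'\le(16N!+6)\varepsilon D$. This is at most $\Delta/C$ if $\varepsilon$ was chosen small enough in terms of $N$, $\alpha$ and $C$. $\square$

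The next Lemma is a separation argument of the kind used in the comparison of experiments [12].

**Lemma 4.2.** *Let $\hat{\mathcal X}$ be a compact $G$-space compactifying $\mathcal X$, let $K$ be a compact $G$-space, and put $\mathcal A=\hat{\mathcal X}^n\times K$. For any $N$ and any laws $P_1,\dots,P_m\ll\mu$, one of the following holds.*

(a) *There are an equivariant kernel $\delta$ from $\mathcal X^N$ to $\mathcal A$ and laws $\nu_i$ on $K$ such that $\delta P_i^N=P_i^n\otimes\nu_i$ for all $i$.*

(b) *There are continuous $\ell_i\ge0$ on $\mathcal A$ and numbers $c<c'$ such that $\int\ell_i(x,\xi)\,dP_i^n(x)\le c$ for all $i$ and $\xi$, while $\max_i\int\ell_i\,d(\delta P_i^N)\ge c'$ for every equivariant $\delta$.*

*Proof.* If no equivariant kernel exists, (b) is trivial. Otherwise the tuples $(\delta P_i^N)_i$ with $\delta$ equivariant form a nonempty weakly compact convex set. So do the tuples $(P_i^n\otimes\nu_i)_i$. If the two sets are disjoint, strict separation gives continuous $\ell_i$ with
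$$\inf_\delta\sum_i\int\ell_i\,d(\delta P_i^N)>\sum_i\max_\xi\int\ell_i(x,\xi)\,dP_i^n(x).$$
Add constants to make the $\ell_i$ nonnegative and the $m$ maxima equal. $\square$

*Proof of Theorem 3.2.* Theorem 2.2 gives the upper bound on the cost. For the lower bounds, fix $P\in\mathcal P$ with density $f$, and let $\mathcal A=(\mathbb{RP}^d)^n\times F$.

The affine maps preserving a law that is not concentrated on a hyperplane form a compact group (Billingsley [2]). Let $S$ be this group for $P$, with its Haar probability measure. Given a lower semicontinuous $\ell\ge0$ on $\mathcal A$, define
$$L(gP,a)=\int_S\ell(s^{-1}g^{-1}a)\,ds,$$
and put $L=0$ off the orbit of $P$. This is a regular problem. By considering the procedure $x\mapsto(x,\xi_0)$, and the risk at $P$ of equivariant procedures, we obtain
$$R_n\le\sup_\xi\int\ell(x,\xi)\,dP^n(x),\qquad R_N^{\rm eq}\ge\inf_{\delta\text{ equivariant}}\int\ell\,d(\delta P^N).\tag{4.4}$$

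Translate $P$ so that $0$ is a Lebesgue density point of $\{f>0\}$. We will show that for every $C$ there is a continuous $\ell>0$ such that
$$\int\ell\,d(\delta P^{n+d-2})\ge C\sup_\xi\int\ell(x,\xi)\,dP^n(x)\tag{4.5}$$
for all kernels $\delta$ equivariant under *linear* maps.

*Step 1: affinities of the observations.* For invertible linear $g$, let $\rho(g)$ be the Hellinger affinity between $P$ and $g^{-1}P$. It is continuous and satisfies $\rho(g)=\rho(g^{-1})$. It is positive by the choice of origin.

For $t>1$ and a unit vector $v$, put $b_v=I+(t-1)vv^T$. Let $\gamma=b_vb_w^{-1}$, where $v$ and $w$ are independent and uniform on the sphere. Then $\gamma$ has compact support and the same law as $\gamma^{-1}$.

With $f_v(x)=t f(b_vx)$ we have $\rho(\gamma)=\langle\sqrt{f_v},\sqrt{f_w}\rangle$ in $L^2(\mathbb R^d)$. Hence $E\rho(\gamma)=\|E\sqrt{f_v}\|_2^2$. If $B_0$ is the unit ball, then $b_vB_0\supset B_0$, so
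$$\int_{B_0}\sqrt{f_v}\ge t^{-1/2}\int_{B_0}\sqrt f.$$
The Cauchy–Schwarz inequality now gives
$$E\rho(\gamma)\ge c_1/t,\tag{4.6}$$
with $c_1>0$ independent of $t$.

*Step 2: affinities of flags.* Define
$$J(g,\xi)=|\det g|^{d-1}\prod_{i=1}^{d-1}{\rm vol}(g|V_i)^{-2},$$
where ${\rm vol}(g|V_i)$ is the factor by which $g$ multiplies volume in $V_i$. Then $J(gg',\xi)=J(g,g'\xi)J(g',\xi)$.

In an orthonormal basis adapted to $\xi$, put $s_i=v_1^2+\dots+v_i^2$. We have ${\rm vol}(b_v|V_i)^2=1+(t^2-1)s_i$. Thus
$$\Xi(t):=EJ(b_v,\xi)^{1/2}=t^{(d-1)/2}E\prod_{i=1}^{d-1}\{1+(t^2-1)s_i\}^{-1/2}$$
does not depend on $\xi$. (It is a value of Harish-Chandra's spherical function.) Reversing the co-ordinates of $v$ shows that the right side is unchanged when $t$ is replaced by $1/t$. Hence $EJ(\gamma,\xi)^{1/2}=\Xi(t)^2$.

For $0<\beta<1$ we have $1+(t^2-1)s_i\ge\max(1,t^2v_i^2)\ge(t|v_i|)^{2\beta}$. Also $E\prod_{i<d}|v_i|^{-\beta}<\infty$. Choosing $\beta$ with $(d-1)(2\beta-1)=d-3/2$ gives
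$$EJ(\gamma,\xi)^{1/2}=\Xi(t)^2\le c_2t^{-(d-3/2)}.\tag{4.7}$$

*Step 3: the loss.* Let $f_0$ be the Cauchy density, proportional to $(1+|x|^2)^{-(d+1)/2}$. For a continuous $u>0$ on $\mathbb{RP}^d$, the function
$$j_u(g,x)=|\det g|\,\frac{(uf_0)(gx)}{(uf_0)(x)}$$
extends continuously and positively to $\mathbb{RP}^d$. For $a=(x_1,\dots,x_n,\xi)$, put
$$r(g,a)=\Big\{J(g,\xi)\prod_{i=1}^nj_u(g,x_i)\Big\}^{1/2},\qquad\ell(a)=E\{\rho(\gamma)^{-n}r(\gamma,a)\}.$$
Note that $r(g^{-1},ga)=1/r(g,a)$.

Let $Q=\delta P^{n+d-2}$, with $\delta$ linearly equivariant. Since $g^{-1}Q=\delta(g^{-1}P)^{n+d-2}$, and kernels do not decrease affinity,
$$\int r(g,\cdot)\,dQ+\int r(g^{-1},\cdot)\,dQ=\int r(g,\cdot)\,dQ+\int\frac{d(g^{-1}Q)}{r(g,\cdot)}\ge2\rho(g)^{n+d-2}.$$
The symmetry of $\gamma$, (4.6) and Jensen's inequality yield
$$\int\ell\,dQ\ge E\rho(\gamma)^{d-2}\ge(c_1/t)^{d-2}.\tag{4.8}$$

On the other hand, with $\rho_u(g)=\int j_u(g,x)^{1/2}\,dP(x)$,
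$$\int\ell(x,\xi)\,dP^n(x)=E\big[\{\rho_u(\gamma)/\rho(\gamma)\}^nJ(\gamma,\xi)^{1/2}\big].\tag{4.9}$$
We show that for fixed $t$ some continuous $u$ makes this at most $2\Xi(t)^2$ for all $\xi$.

First let $u$ be $f/f_0$ truncated to $[\eta,1/\eta]$. Then $uf_0\le f+\eta f_0$ everywhere, and $uf_0\ge f$ on $\{f\le f_0/\eta\}$. That set therefore contributes at most $\rho(g)+\sqrt\eta$ to $\rho_u(g)$. On its complement $u(gx)\le u(x)$, so $j_u(g,x)$ is bounded independently of $\eta$ for $g$ in the support of $\gamma$. The $P$-measure of the complement tends to zero with $\eta$.

Thus $(\rho_u/\rho)^n\le3/2$ on the support of $\gamma$ when $\eta$ is small. Now approximate $u$ almost everywhere by continuous functions on $\mathbb{RP}^d$ with values in $[\eta,1/\eta]$. By bounded convergence, (4.9) converges uniformly in $\xi$, which gives the required $u$.

By (4.7) and (4.8), we obtain (4.5) with $C$ a constant multiple of $t^{1/2}$. This can be made arbitrarily large.

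*Step 4: part (a).* Take $\ell_m$ satisfying (4.5) with $C=2^m$, scaled so that the supremum on the right is $2^{-m}$. Apply (4.4) to the lower semicontinuous function $\sum_{m\ge1}\ell_m$.

*Step 5: part (b).* Let $P=N(0,I)$ and $N=n+d-1$. By (4.4), it suffices to exclude alternative (a) of Lemma 4.2 with $m=1$ and $K=F$. The deconvolution below is in the spirit of Hansen and Torgersen [9].

Suppose an equivariant kernel turns $X_1,\dots,X_N$ into $(X_1',\dots,X_n',\xi)$ with law $P^n\otimes\nu$. Put $U_i=X_i'-\bar X$, where $\bar X$ is the mean of the input. By translation equivariance, $(U,\xi)$ is generated from the residuals $X_j-\bar X$ alone. It is therefore independent of $\bar X$. For $\phi\in C(F)$ and $s_j\in\mathbb R^d$,
$$E\big\{e^{i\sum s_j^TU_j}\phi(\xi)\big\}\,e^{-|\sum s_j|^2/(2N)}=e^{-\sum|s_j|^2/2}\int\phi\,d\nu.$$
So $U$ is independent of $\xi$, and is centred normal with dispersion $(I_n-\mathbf1\mathbf1^T/N)\otimes I_d$. This matrix is nonsingular because $n<N$. Fixed scalar linear combinations of the $U_j$ therefore have law $P^n$.

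By Helmert's transformation, the residuals are fixed scalar linear combinations of $N-1$ independent $N(0,I)$ vectors. We have thus obtained a linearly equivariant kernel taking $P^{n+d-2}$ to $P^n\otimes\nu$. This contradicts (4.5) with $C=2$. $\square$

*Proof of Proposition 3.3.* By spherical symmetry we may take $\theta=0$ and $\Sigma=I$. Let $Z$ be one observation, and let $F_2$ be the distribution function of its first co-ordinate $Z_1$. Then
$$\{2F_2(z)-1\}^2=\frac{z^2}{2+z^2},\qquad E(|Z|^2\mid Z_1)=Z_1^2+(d-1)(2+Z_1^2).$$
Given $Z$, it is selected with probability $2F_2(Z_1)\{1-F_2(Z_1)\}=1/(2+Z_1^2)$. The risk is therefore $3(1/3+d-1)=3d-2$.

An equivariant estimate based on $d+1$ observations is an affine combination of them, with weights independent of the data. At least one weight is nonzero, and the observations are independent with infinite second moments. The risk is therefore infinite. Smaller samples are covered by ignoring observations. $\square$

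*Proof of Theorem 3.4.* Sufficiency is Theorem 2.2. Conversely, assume the inequality in all regular problems. Put $N=n+k$, fix a compact $G$-space $K$, and let $\hat{\mathcal X}$ be the one-point compactification of $\mathcal X$ (or $\mathcal X$ itself if it is compact).

Alternative (b) of Lemma 4.2 cannot occur. If it did, the problem with
$$\Theta=G\times\{1,\dots,m\},\qquad P_{(g,i)}=gP_i,\qquad L((g,i),a)=\ell_i(g^{-1}a)$$
would have $R_n\le c<c'\le R_N^{\rm eq}$. So (a) holds for every finite set of laws. By compactness there is a single equivariant $\delta$ with
$$\delta P^N=P^n\otimes\nu_P\quad\text{for all laws }P\ll\mu.\tag{4.10}$$
Here $\nu_{gP}=g\nu_P$, and $P\mapsto\nu_P$ is continuous in total variation. If $\mu$ is a point mass, $\nu_\mu$ is invariant and gives a constant equivariant kernel. Assume that it is not.

Take a finite Borel partition $\pi=\{B_1,\dots,B_M\}$ into $M\ge2$ sets of positive measure. For $t$ in the open simplex, put $P_t=\sum t_i\mu(\cdot\mid B_i)$. Extend $t\mapsto\nu_{P_t}$ to a function $V(t)$ on the positive orthant that is homogeneous of degree $k$.

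Restricting (4.10) to $B_i^n\times K$ shows that $t_i^nV(t)$ is a homogeneous polynomial of degree $N$ whose coefficients are nonnegative measures on $K$. The identity
$$t_2^n\{t_1^nV(t)\}=t_1^n\{t_2^nV(t)\}$$
shows that the polynomial $t_1^nV(t)$ is divisible by $t_1^n$. Hence $V$ is itself a polynomial of degree $k$ with nonnegative measures as coefficients. Its total mass is $(\sum t_i)^k$.

Dividing by multinomial coefficients gives a unique symmetric kernel $\tau_\pi$ from $\mathcal X^k$ to $K$, constant on products of cells, such that $\tau_\pi P_t^k=\nu_{P_t}$. By uniqueness, these kernels form a martingale along a refining sequence of partitions that generates the Borel sets modulo null sets. They converge weakly almost everywhere to a symmetric kernel $\tau$. Step densities are dense in the set of densities, so $\tau P^k=\nu_P$ for all $P\ll\mu$.

By polarization, a symmetric kernel with this property is unique up to null sets (cf. Halmos [8]). For each $g$, the kernel $y\mapsto g^{-1}\tau(gy)$ has the same property, and so it equals $\tau$ almost everywhere. Fact 4.1 now gives an equivariant kernel from $\mathcal X^k$ to $K$. As $K$ was arbitrary, $k\ge\kappa$. $\square$
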